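# Learning Perturbed Subsequential Transducers from Unaligned Random Examples

Claude

*Autonomous unpublished manuscript*

**Abstract**

A transducer usually has to be learnt from whatever input-output pairs chance provides, with no indication of which input symbol produced which output symbol. For worst-case subsequential transducers this is cryptographically hard. This paper considers transducers with an *arbitrary* transition graph whose outputs are randomly perturbed at a small constant fraction of the states. The alphabets and the edge output lengths are bounded, and the input distribution is fixed before the perturbation.

We learn to translate almost every input exactly, in time $S^{O(\log\log S)}$, where $S$ is the number of states times the input length divided by the error. Any one of three conditions suffices: no input symbol is nearly certain given the preceding ones, or the graph is leveled, or all edges write equally many symbols. The time is polynomial for leveled graphs, and also under the first condition when the graph has no short cycles. In these two cases the training outputs may suffer random insertions, deletions and substitutions at any known constant rates below one. If all three conditions are dropped and weak pseudorandom functions exist in NC¹, polynomial-time learning is impossible even for completely random outputs.

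## I. INTRODUCTION

In the Interpretation framework of Pattern Recognition, a system maps input strings to sentences of a semantic language, and this mapping is to be inferred from examples. Oncina, García and Vidal [1] introduced the algorithm *OSTIA* for this purpose. It identifies a total subsequential function as soon as the data include a representative sample. They observed that training pairs drawn at random often do well in practice, and they pointed to distorted data as a problem that applications would have to face. Their theorems cover neither point. A source of long sentences, for instance, may never produce the short pairs that make a small sample representative.

Later guarantees for deterministic transducers have mostly relied on queries [2] or on characteristic samples [3]. There is a good reason for this. A finite automaton is a subsequential transducer that writes a single final symbol. Learning automata from random examples is cryptographically hard [4], even under the uniform distribution if local pseudorandom generators exist [5]. Any efficient method must therefore leave out some targets.

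A classical way of leaving out few targets is to allow an arbitrary graph and label it at random [6]. Freund et al. [7] learn such automata from random walks. Their learner sees one label after each input symbol, so the alignment of input and output is given. Cheng [8] learns random automata from one label per word, with uniform inputs. For input distributions adapted to the target, random automata are hard for statistical query algorithms [9]. None of these works faces the difficulty peculiar to transduction, which is that the alignment is hidden along with the states.

In this paper we study the problem in the manner of smoothed analysis [10]. An adversary chooses a transducer and an input distribution, and the outputs at a random fraction of the states then receive a random symbol. The learner sees only whole input-output pairs. With constant alphabets, output lengths and perturbation rate, we prove the following.

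1. *Every* transition graph can be handled in almost polynomial time, provided that no input symbol is nearly certain given its predecessors. The inputs may have a sparse support and arbitrary long-range dependencies. This proviso is unnecessary if the graph is leveled or the outputs have equal lengths (Theorem 1).
2. For leveled graphs, and under the same proviso for graphs with no cycle below a logarithmic length, the time is polynomial. The *undistorted* translation is then learnt from outputs with random edit errors of known rates (Theorem 2).
3. With no condition on the graph, the inputs or the lengths, random outputs do not remove the cryptographic hardness (Theorem 3).

The positive results rest on one fact. A path through logarithmically many states writes a string that, with high probability, occurs in the output only where the true run has joined that path. Such a string reveals both the state and the alignment. For aligned labels and random walks this is the idea of the local homing sequences in [7].

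## II. MATHEMATICAL BACKGROUND AND NOTATION

Let $X$ and $Y$ be finite alphabets, with $|Y|\ge2$, and let $\lambda$ be the empty string. We write $|y|_w$ for the number of occurrences of $w$ as a factor of $y$, with $|y|_\lambda=|y|+1$. An *input* is a string of $X^*\#$, where $\#\notin X$ is an end marker.

A *skeleton* $G$ is a deterministic, possibly incomplete automaton over $X\cup\{\#\}$, with at most $n$ states and initial state $q_0$. An *edge* is a pair (state, symbol) on which a transition is defined. The $\#$-edges lead to a final state that has no edges. The skeleton is *leveled* if all paths from $q_0$ to any given non-final state have the same length.

A *labelling* $\omega$ gives each edge a string of $Y^*$ of length at most $B$, and extends to paths by concatenation. The *run* of an input $x$ is the path $e_1\dots e_{|x|}$ that it follows from $q_0$. The *translation* of $x$ is $\tau(x)=\omega(e_1\dots e_{|x|})$. This is the sequential representation of subsequential transducers used in [1].

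**Definition 1.** A *source* $D$ is a probability distribution on inputs of length at most $N$ that have a run. It is *$\gamma$-unpredictable* if, after every prefix, each symbol of $X$ has conditional probability at most $1-\gamma$.

**Definition 2.** A *mask* is a string of length at most $B$ over $Y\cup\{*\}$. A *$\rho$-random labelling* is drawn in two steps.

1. Every edge receives a mask, independently for edges that leave different states. A state is *marked* if the masks of all its $X$-edges contain a star. Every state must be marked with probability at least $\rho$.
2. Every star is independently replaced by a uniform symbol from a fixed subset of $Y$ with at least two elements.

The skeleton, the source and the distribution of the masks are fixed beforehand and are unknown to the learner. The labelling is drawn once and serves for all examples.

**Example 1.** Take any subsequential transducer. At each state, with probability $\rho$, append an independent random symbol to the output of each edge. The labelling is $\rho$-random. If the appended symbols come from two new letters, erasing those letters restores the original translation. Perturbing each *edge* independently with probability $\rho_0$ is also covered, with $\rho=\rho_0^{|X|}$.

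**Definition 3.** A learner receives $n$, $N$, $\varepsilon$ and independent pairs $(x,\tau(x))$ with $x\sim D$. It *learns* if, with probability at least $1-\varepsilon$ over the labelling and the examples, it returns a hypothesis $H$ such that
$$\Pr_{x\sim D}[H(x)\ne\tau(x)]\le\varepsilon .$$
Its time bound must also cover one evaluation of $H$.

We put $S=nN/\varepsilon$ and assume $S\ge16$. The quantities $|X|$, $|Y|$, $B$, $\rho>0$ and $\gamma>0$ are known constants, on which the $O$-notation may depend. We shall consider three alternative conditions:

- **(U)** The source is $\gamma$-unpredictable.
- **(L)** The skeleton is leveled.
- **(E)** The masks of all $X$-edges have one fixed length $\ell\ge1$.

Under (L) or (E), take $\gamma=1$ in the formulas below.

We use Chernoff's bound in the following form. If each of $h$ events has probability at least $p$, conditionally on the outcomes of the previous ones, then the probability that fewer than $ph/2$ of them occur is at most $e^{-ph/8}$.

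## III. LOCATING A PATH IN AN OUTPUT STRING

Let $\bar Y=Y\cup\{\vdash,\dashv\}$, where the two new symbols are markers. We work with $\bar y={\vdash}\tau(x){\dashv}$, whose length is at most $M=BN+2$. The marker $\dashv$ is regarded as the last output symbol of every $\#$-edge.

The *configuration of the run at time $t$* is the pair formed by the state that $e_t$ leaves and the position $1+|\omega(e_1\dots e_{t-1})|$. Let $b$ be a positive integer.

**Definition 4.** A *probe* of $x$ is a triple $(q,i,j)$, with $1\le i<j\le|x|$, such that

- $q$ can be reached from $q_0$ by exactly $i-1$ edges, and
- $x_i\dots x_{j-1}$ labels a path $\alpha=\alpha_i\dots\alpha_{j-1}$ from $q$ whose edges leave at least $b$ distinct states.

Given an *offset* $p\in\{0,\dots,M\}$, the *configuration of the probe at time $t\in[i,j]$* consists of the state reached by $\alpha_i\dots\alpha_{t-1}$ and the position $p+|\omega(\alpha_i\dots\alpha_{t-1})|$.

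**Definition 5.** A probe *matches* at offset $p$ if $\omega(\alpha)$ occurs in $\bar y$ immediately after the first $p$ symbols. The match is *true* if the probe and the run have the same configuration at time $j$. The input $x$ is *good* if all matches of its probes are true, and *bad* otherwise. When working under (E), only the offset $p=1+\ell(i-1)$ is considered.

**Example 2.** In an unperturbed automaton every $X$-edge writes $\lambda$. Each probe then matches at every offset, and a match says nothing about the run.

**Lemma 1.** Assume (U), (L) or (E), and let $h=\lfloor\rho b/8\rfloor$. For $x\sim D$ and a $\rho$-random labelling,
$$\Pr[x\text{ is bad}]\le 4nN^2(M+1)\,e^{-\gamma h/8}.$$

*Proof.* Fix $q,i,j,p$. It is enough to bound by $4e^{-\gamma h/8}$ the probability that $(q,i,j)$ is a probe with a false match at $p$. We use in turn the randomness of the masks, of the input and of the stars. All configurations depend only on the input and the masks.

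*The masks.* Call $t\in[i,j-1]$ a *first visit* if the probe is then in a marked state that it has not occupied before. Condition on $x$. This fixes $\alpha$, and the states it leaves are marked independently. So the probability that we have a probe with fewer than $\rho b/2$ first visits is at most $e^{-\rho b/8}$.

*The input.* Let $t$ be a first visit. The run takes the configuration that the probe has at time $t$ at most once, because leaving a marked state either increases the position or ends the run. Suppose that it does so at a time $t'\ne t$. We then call the later of $t$ and $t'$ a *test*. The test is of the first kind if $t>t'$ and of the second kind if $t<t'$. It *succeeds* if $x_t=x_{t'}$. A first visit is *shadowed* if it has a successful test.

Under (L) the state determines the time, and under (E) the position does. There are no tests in these two cases.

Under (U), condition on the masks and reveal $x$ from left to right. The symbols read before a given time determine whether that time is a test, and which symbol of $X$ would make it succeed. Tests of the same kind take place at distinct times. Thus each test fails with probability at least $\gamma$, conditionally on the earlier tests of its kind.

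By Chernoff's bound, except with probability $2e^{-\gamma h/8}$, every kind that has at least $h$ tests has at least $\gamma h/2$ failures. If both kinds have fewer than $h$ tests, then out of $\rho b/2$ first visits at least $\rho b/2-2h\ge2h$ have no test. In either case we may assume that at least $\gamma h/2$ first visits are not shadowed.

*The stars.* Condition on $x$ and on the masks. If the probe and the run have the same configuration at the same time, determinism keeps them together until time $j$, and any match is true. Assume that this never happens.

Identify a star by its edge and its place in the mask. Lay the masks of $\alpha$ against those of the run at offset $p$. For each unshadowed first visit $t$, choose a star of $\alpha_t$. The chosen stars are distinct, since their edges leave distinct states.

No chosen star faces a copy of itself. Otherwise the run would take the edge $\alpha_t$ from the same configuration as the probe. It cannot do so at time $t$, by assumption, nor at another time, since $t$ is not shadowed.

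A match therefore requires every chosen star to equal a fixed symbol or a different star. Join two stars when one of these requirements links them. The stars of a component of size $c\ge2$ are all equal with probability at most $2^{1-c}\le2^{-c/2}$. An isolated chosen star equals its fixed symbol with probability at most $1/2$. The components are independent, so a match has probability at most $2^{-\gamma h/4}$.

Finally, $e^{-\rho b/8}+2e^{-\gamma h/8}+2^{-\gamma h/4}\le4e^{-\gamma h/8}$. □

From now on $b=\lceil C\ln S\rceil$, where $C$ is a sufficiently large constant. By Lemma 1, the choice of $C$ makes the probability of a bad input smaller than any prescribed constant power of $1/S$.

## IV. THE LEARNING ALGORITHM

The algorithm makes no attempt to align the training pairs. It lists all small transducers, uses each one to predict next output symbols, and keeps a collection that makes few mistakes.

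**Definition 6.** A *rule* is a tuple $R=(i,j,p,T)$ with $1\le i\le j\le N$ and $1\le p\le M$. Here $T$ is a partial deterministic transducer on the states $1,\dots,b+2$, with a designated initial state and with edge outputs in $\bar Y^*$ of length at most $B+1$.

The rule *applies* to $x$ if $T$ has a run on $x_i\dots x_j$ that uses every edge of $T$. Let $uw$ be the output of this run, where $w$ is written by its last edge. Given a string $z=z'uv$ with $|z'|=p$, the rule *proposes* the symbol $c$ if $vc$ is a prefix of $w$. It *errs* on $x$ if, for some proper prefix $z$ of $\bar y$, it proposes a symbol other than the next one.

Let $\mathcal R$ be the set of all rules, in a fixed order. A subset of $\mathcal R$ defines a hypothesis as follows. Start from $z={\vdash}$ and repeatedly append the proposal of the first rule of the subset that makes one. Stop on writing $\dashv$, on reaching length $M$, or when there is no proposal. Then remove the markers.

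```
Algorithm COVER
INPUT:  m training pairs
OUTPUT: a set of rules

U := all (example, non-empty proper prefix of its marked output)
for each rule R do
    set(R)  := the elements of U at which R proposes the next symbol
    cost(R) := the number of examples on which R errs
end for
add every singleton of U as a set of cost 1
cover U greedily, always taking a set of least cost per new element
return the rules that were taken
```

Fig. 1. The learning algorithm.

There are $2^{O(b\log b)}$ transducers $T$, so $|\mathcal R|=S^{O(\log\log S)}$. We take
$$m=\left\lceil 2\big(|\mathcal R|+\ln(2/\varepsilon)\big)/\varepsilon^2\right\rceil .$$
The algorithm then runs in time $S^{O(\log\log S)}$.

To establish correctness, we exhibit a cheap cover. Consider any input with run $e_1e_2\dots$, and a time $j$. Let $i$ be the largest index such that $e_i,\dots,e_j$ leave $b+1$ distinct states, or $i=1$ if there is none. Let $p=1+|\omega(e_1\dots e_{i-1})|$. Let $T$ consist of the edges $e_i,\dots,e_j$ and their outputs. Its initial state is the one that $e_i$ leaves, and its states are renumbered according to a fixed order on the states of $G$. Rules obtained in this way are called *genuine*.

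**Lemma 2.** For every input $x$ of length at most $N$ that has a run:

1. After each non-empty proper prefix of $\bar y$, some genuine rule proposes the next symbol.
2. At most $nN^2M$ genuine rules apply to $x$.
3. If $x$ is good, no genuine rule errs on $x$.

*Proof.* For (1), take the rule obtained from $x$ itself at the time $j$ at which the next symbol is written.

Now let a genuine rule $(i,j,p,T)$ apply to $x$, and let $q$ be the state of $G$ from which $T$ was copied. The run of $T$ on $x_i\dots x_j$ is a copy of the path from $q$ with this label, and it uses all the edges of $T$. Hence $q,i,j$ and $x$ determine $T$, which gives (2).

For (3), if $i=1$ then $q=q_0$ and $p=1$, so the rule follows the run of $x$ and cannot err. If $i>1$, the edges of $T$ leave $b+1$ states. The path without its last edge still leaves at least $b$ states, so $(q,i,j)$ is a probe of $x$. A proposal at a prefix $z'uv$ means that this probe matches at $p$. Under (E), genuine rules have $p=1+\ell(i-1)$, as Definition 5 requires. The match is therefore true. It follows that the last edge of the path is $e_j$, and that its output starts right after $z'u$. The proposal is correct. □

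**Theorem 1.** Let the skeleton and the source be arbitrary, subject to (U), (L) or (E) holding, and let the labelling be $\rho$-random. Then COVER learns in time $S^{O(\log\log S)}$.

*Proof.* By Lemma 2, the genuine rules cover $U$ at a cost of at most $nN^2M$ times the number of bad examples. The greedy cover costs at most $1+\ln|U|$ times the optimum [11], and $|U|\le mM$.

Suppose that the hypothesis mistranslates a training example, and consider the first step that goes wrong. Either a selected rule errs there, or no selected rule makes a proposal and the corresponding singleton was taken. So the number of training errors is at most the cost of the cover. The expected training error rate is thus at most
$$(1+\ln(mM))\;nN^2M\;\Pr[x\text{ is bad}].$$
Since $\ln m=O(b\log b+\log S)$, Lemma 1 makes this at most $\varepsilon^2/4$ for large $C$. By Markov's inequality, the training error rate is at most $\varepsilon/2$ with probability at least $1-\varepsilon/2$.

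Now fix the labelling. There are at most $2^{|\mathcal R|}$ hypotheses. By Hoeffding's inequality, the probability that the true error of some hypothesis exceeds its training error rate by more than $\varepsilon/2$ is at most $2^{|\mathcal R|}e^{-m\varepsilon^2/2}\le\varepsilon/2$. □

The combination of a greedy cover with a counting bound is a standard device, due to Haussler [12].

## V. LEARNING FROM DISTORTED OUTPUTS IN POLYNOMIAL TIME

Suppose now that every training output passes independently through an *edit channel*, with known constant rational rates $\delta,\sigma,\iota\in[0,1)$. The channel acts in three stages, and all its choices are independent.

1. Each symbol is deleted with probability $\delta$.
2. Each surviving symbol is replaced, with probability $\sigma$, by a uniform symbol of $Y$.
3. Each gap, including the two ends, receives $g$ uniform symbols of $Y$ with probability $(1-\iota)\iota^g$.

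For a string $y$, let $y'$, $y''$ and $\tilde y$ be the results of the three stages. The learner can simulate the fate of the two markers and of the gaps outside them. We may therefore assume that it sees a distorted copy of $\bar y$. Its hypothesis is still compared with the undistorted translation.

The next lemma recovers factor counts from distorted strings. The gap polynomial and the use of complex analysis are taken from the work of Chen, De, Lee, Servedio and Sinha [13], who reconstruct one perturbed string from many traces. Our outputs may all be different, so we need a linear estimator that can be averaged over examples.

**Lemma 3.** Let $w\in\bar Y^k$, with $k\ge1$, and let $0<\theta<1$. In time $(2^kM/\theta)^{O(1)}$ one can compute coefficients $c_v$, with $\sum_v|c_v|\le(2^kM/\theta)^{O(1)}$, such that every $y\in\bar Y^*$ of length at most $M$ satisfies
$$\Big|\,\mathbb E\sum_v c_v|\tilde y|_v-|y|_w\Big|\le\theta .$$

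*Proof.* We undo the three stages.

*Deletions.* An embedding of $w$ as a subsequence, at positions $p_1<\dots<p_k$, has *gap* $p_k-p_1-k+1$. Let $F(z)$ be the sum of $z^{\text{gap}}$ over the embeddings of $w$ in $y$. Then $F(0)=|y|_w$, and $|F(z)|\le M(1-|z|)^{1-k}$ for $|z|<1$.

Let $a_l$ be the expected number of embeddings of $w$ in $y'$ with gap $l$. An embedding survives with probability $(1-\delta)^k$, and the symbols in its gaps are deleted independently. Hence
$$\sum_l a_lz^l=(1-\delta)^kF\big(\delta+(1-\delta)z\big).$$
Define
$$\Phi(\zeta)=F\!\left(\frac{\zeta+\delta}{1+\delta\zeta}\right)=(1-\delta)^{-k}\sum_l a_l\left(\frac{(1+\delta)\zeta}{1+\delta\zeta}\right)^{l}.$$
The argument of $F$ is an automorphism of the unit disc. So $\Phi$ is analytic on that disc, and it is bounded by $M2^{O(k)}$ on the circle of radius $(1+\delta)/2$. Moreover $\Phi(-\delta)=|y|_w$.

Since $\delta<(1+\delta)/2$, Cauchy's estimates show that the Taylor series of $\Phi$ converges geometrically at $-\delta$. Truncating it at an order $g=O(k+\log(M/\theta))$ gives an error of at most $\theta$. By the last display, the truncated sum is a linear combination of $a_0,\dots,a_g$ with explicit coefficients of size $2^{O(k+g)}$.

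In turn, $a_l$ is the sum over all $v\in\bar Y^{k+l}$ of $\mathbb E|y'|_v$ times the number of embeddings of $w$ in $v$ that use both ends of $v$. It remains to express $\mathbb E|y'|_v$, for $|v|\le k+g$, through the counts of $\tilde y$.

*Substitutions.* For each length $l$, the vector of the numbers $\mathbb E|y''|_v$ is obtained from that of the numbers $\mathbb E|y'|_v$ by the $l$-th tensor power of $(1-\sigma)I+\sigma J$. Here $J$ is the idempotent matrix that replaces a symbol by a uniform symbol of $Y$. The tensor power is invertible, and the entries of its inverse are $2^{O(l)}$.

*Insertions.* Let $\nu(a)=1/|Y|$ for $a\in Y$, and $\nu(a)=0$ for the markers. Extend $v\mapsto|y|_v$ linearly to noncommutative polynomials. Let $\psi$ be the algebra map given by $\psi(a)=(1-\iota)a+\iota\nu(a)$. Then
$$(1-\iota)\,\mathbb E|\tilde y|_v=\mathbb E|y''|_{\psi(v)} .$$
To see this, classify the occurrences of $v$ by the set of their inserted positions. An inserted symbol $a$ contributes a factor $\iota\nu(a)$. If there are $s\ge1$ other symbols, they form a factor of $y''$, and the $s-1$ gaps between them contribute $(1-\iota)^{s-1}$. If $s=0$, summing over the starting place within each of the $|y''|_\lambda$ gaps contributes $(1-\iota)^{-1}$.

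The map $\psi$ has the inverse $a\mapsto(a-\iota\nu(a))/(1-\iota)$, which again gives coefficients $2^{O(|v|)}$. Composing the three linear steps proves the lemma. □

**Theorem 2.** Let the labelling be $\rho$-random. Assume either (L), with an arbitrary source, or (U), with a skeleton that has no cycle shorter than $b=\lceil C\ln S\rceil$. Then the translation can be learnt in time $S^{O(1)}$ from pairs whose outputs have passed through the edit channel. The hypothesis is a subsequential transducer.

*Proof.* Any $b$ consecutive edges now leave $b$ distinct states, so simpler rules suffice.

*The rules.* Let $W_j(x)=x_{\max(1,j-b)}\dots x_j$ and $K=B(b+1)$. A *window rule* is a tuple $R=(j,\pi,u,c)$, where $\pi$ is a possible value of $W_j$, $c\in\bar Y$, and $u$ is a string without $\dashv$ of length between $1$ and $K$. If $W_j(x)=\pi$, the rule proposes $c$ after every occurrence of $u$. The number $P$ of window rules is $N2^{O(b)}=S^{O(1)}$.

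Put
$$f(j,\pi,w)=\mathbb E_x\big[\mathbf 1\{W_j(x)=\pi\}\,|\bar y|_w\big].$$
The expected numbers of right and wrong proposals of $R$ are
$$R^+=f(j,\pi,uc),\qquad R^-=f(j,\pi,u)-f(j,\pi,uc).$$
An input yields at most $\Lambda=NM^2$ choices of a time and an occurrence of a factor. Hence $\sum_RR^+\le\Lambda$.

*The algorithm.* Let $\eta=\varepsilon/(4\Lambda)$ and $\theta=\varepsilon\eta/(8P)$. Estimate each $f(j,\pi,w)$ by averaging $\mathbf 1\{W_j(x)=\pi\}\sum_vc_v|\tilde y|_v$ over the sample, using Lemma 3 with bias at most $\theta/6$. These variables have polynomial variance, because $\mathbb E|\tilde y|^2=O(M^2)$.

By Chebyshev's inequality, $S^{O(1)}$ examples give all the numbers $\eta R^+-R^-$ to within $\theta$, with probability at least $1-\varepsilon/2$. *Accept* $R$ if its estimate is at least $\theta$. Then accepted rules satisfy $R^-\le\eta R^+$, and rejected rules satisfy $\eta R^+<R^-+2\theta$.

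The hypothesis stores the time, the last $b$ input symbols and the last $K$ output symbols, starting with the output $\vdash$. After reading $x_j$, it repeatedly writes the proposal of the first accepted rule with time $j$ that makes one, at most $M$ times. Markers are stored but not printed. This is a subsequential transducer with $S^{O(1)}$ states.

*The analysis.* Take any input with run $e_1e_2\dots$, a time $j$ and a prefix $vc$ of $\omega(e_j)$. Let
$$u=\begin{cases}{\vdash}\,\omega(e_1\dots e_{j-1})\,v& j\le b,\\ \omega(e_{j-b}\dots e_{j-1})\,v& j>b.\end{cases}$$
If $u\ne\lambda$, call the window rule formed from $j$, this input's window, $u$ and $c$ *genuine*. For a good input, $u$ is never empty, since a probe with empty output has a false match at offset $0$.

A genuine rule makes no wrong proposal on a good input. For $j\le b$, its window fixes the run up to time $j$, and $u$ can occur only at the start. For $j>b$, an occurrence of $u$ begins with a match of a probe, and we argue as in Lemma 2.

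Let $\beta$ be the probability of a bad input for the labelling that was drawn. For large $C$, Lemma 1 and Markov's inequality give $\beta\le\varepsilon^2/(16|\bar Y|\Lambda^2)$ with probability at least $1-\varepsilon/2$. The sum of $R^-$ over the genuine rules is at most $\beta|\bar Y|\Lambda$. Now consider three events for $x\sim D$.

- The input is bad. This has probability $\beta\le\varepsilon/4$.
- An accepted rule makes a wrong proposal on it. This has probability at most $\eta\sum_RR^+\le\varepsilon/4$.
- A genuine rule obtained from it was rejected. This has probability at most the sum of $R^+$ over the rejected genuine rules, which is at most $(\beta|\bar Y|\Lambda+2\theta P)/\eta\le\varepsilon/2$.

Suppose that none of these occurs. By induction on $j$, after reading $x_j$ the hypothesis has written a prefix of $\bar y$ that includes ${\vdash}\,\omega(e_1\dots e_j)$. Indeed, all its proposals are right, and a genuine rule is available until $\omega(e_j)$ is complete. It therefore outputs $\tau(x)$. □

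## VI. HARDNESS WITHOUT THE THREE CONDITIONS

The perturbation cannot be omitted. An automaton reading uniform strings of a fixed length can be unrolled and made to write the same symbol on every $X$-edge. It then satisfies (U), (L) and (E) together, yet it is hard to learn under the assumption of [5]. We now show that the perturbation alone is not enough either.

Let $\mu$ be a distribution on $\{0,\dots,B\}$ with rational probabilities. In a *fully random labelling*, every edge independently draws a length from $\mu$ and then a uniform string of that length. If $\mu$ is concentrated on one positive length, Theorem 1 applies to all skeletons and all sources.

Consider Boolean functions $F_k(s,z)$, where $z\in\{0,1\}^k$ and $s$ is an efficiently sampled key of polynomial length. Assume that they are computed by polynomial-time constructible circuits of fan-in two and depth $O(\log k)$. A *distinguisher* tells pairs $(z,F_k(s,z))$, for independent uniform $z$, from pairs with independent uniform bits, with constant advantage. The family is a *weak pseudorandom function in NC¹* if it has no polynomial-time distinguisher. Such families exist under the decisional Diffie–Hellman assumption [14].

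**Theorem 3.** There is a fixed input alphabet for which the following holds whenever $\mu$ gives positive probability to two different lengths. Suppose that fully random labellings can be learnt in time $T(S)$ for all skeletons and sources. Then every family $F_k$ as above has a distinguisher running in time $k^{O(1)}T(k^{O(1)})$.

In particular, $T$ is not polynomial if weak pseudorandom functions exist in NC¹. It is not $S^{O(\log\log S)}$ if some such family resists quasi-polynomial time.

*Proof.* A subgraph of constant size receives uninformative outputs with constant probability. We let such a subgraph do the computation, while a large tree stores the key. During each visit to the tree, the state of the computation is kept in the position of the input head.

*The program.* Barrington's theorem [15] converts the circuit into a branching program of width five and polynomial length. For each $z$ we thus obtain instructions $(a_t,f_t^0,f_t^1)$, for $1\le t\le I$. Here $a_t$ is the address of a key bit and $f^0_t,f^1_t$ are maps on $\{0,\dots,4\}$. Starting from $g_0=0$, the recursion
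$$g_t=f_t^{s[a_t]}(g_{t-1})$$
ends with $g_I=F_k(s,z)$. Instructions that read $z$, and a last instruction that names the result, have $f^0_t=f^1_t$.

Let $r<r'$ be two lengths in the support of $\mu$, and put $d=r'-r$. A *block* is a binary address followed by a separator $\diamond$. All blocks have the same length $L\ge2$. Each pair of maps is an input symbol. Instruction $t$ is encoded as
$$(a_t\diamond)^{4d+1}\;(f_t^0,f_t^1)\;(0^{L-1}\diamond)^{8r}.$$
The encoding of $z$ is the concatenation of these strings, followed by an exit symbol.

*The skeleton.* A *unit* consists of a complete binary tree that reads an address, together with the control states

- $\mathrm{skip}(i)$, for $1\le i\le4d$;
- $\mathrm{count}(c,i)$, for $c\in\{0,1\}$ and $0\le i\le4d$;
- $\mathrm{pad}(g,u,i)$, for $0\le g\le4$, $0\le u\le8r$ and $1\le i\le8r$.

We identify $\mathrm{skip}(0)$ with the root, where the unit starts, and $\mathrm{pad}(g,u,0)$ with $\mathrm{skip}(dg)$.

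The leaf $a$ has a $\diamond$-edge to $\mathrm{count}(s[a],0)$. Control states loop on $0$ and $1$. On $\diamond$, the index $i$ decreases in skip and pad states, and increases, within its range, in count states. On the symbol $(f^0,f^1)$, the state $\mathrm{count}(c,d(4-g))$ goes to
$$\mathrm{pad}\big(g',\,r(4+g-g'),\,8r\big),\qquad\text{where } g'=f^c(g).$$
Exit edges leave the root and $\mathrm{skip}(d)$.

Suppose that the unit begins an instruction in $\mathrm{skip}(dg)$. It skips $dg$ copies of the address and reads one copy in the tree. It then recovers $g$ by counting the remaining $d(4-g)$ copies, and it ends the instruction in $\mathrm{skip}(dg')$. So the unit simulates the program.

*The output.* Fix a symbol $o\in Y$. Call the unit *quiet* if the edges leaving control states and the exit edges all write $o^r$, with two exceptions that write $o^{r'}$: the edges leaving $\mathrm{pad}(g,u,i)$ with $i\le u$, and the exit edge of $\mathrm{skip}(d)$. Only constantly many edges are involved. Hence a unit is quiet with a probability $p_0>0$ that does not depend on $k$.

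Let $\varphi(a)$ be the string written by the tree on $a\diamond$. In a quiet unit, the number of symbols $o$ written between $\varphi(a_t)$ and $\varphi(a_{t+1})$ is
$$rLd(4-g)+r+L\big(8r^2+dr(4+g-g')\big)+rLdg'=r+8Lrr'.$$
Call this constant $Z$. The whole output of the unit is
$$\varphi(a_1)\,o^Z\,\varphi(a_2)\,o^Z\cdots\varphi(a_I)\,o^{\,Z+r+g_Id(1-Lr)}.$$
It can be computed from the labels, $z$ and $F_k(s,z)$, without the key. Since $Lr\ne1$, the two values of $F_k(s,z)$ give different outputs.

*The reduction.* Chain $k$ units with independent keys. The exit edges of each unit lead to the next root, and the last exit symbol is $\#$. The source concatenates the encodings of $k$ independent uniform strings $z$. Both $n$ and $N$ are polynomial in $k$.

The keys affect only the targets of edges, so the distinguisher can draw the labelling without knowing them. With probability $1-(1-p_0)^k$ some unit is quiet. The distinguisher assigns the unknown key to the first quiet unit and draws the other keys itself. By the formula above, it can turn every challenge pair into a training pair.

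It runs the learner with $\varepsilon=1/3$, enforcing the time bound, and tries the hypothesis on $k$ fresh pairs. It accepts if at least $0.6k$ of them are translated exactly.

If the bits are values of $F_k$, the simulation is exact, and it accepts with probability at least $2/3-o(1)$. If the bits are uniform, each fresh pair is translated exactly with conditional probability at most $1/2$, and it accepts with probability $o(1)$. □

## VII. DISCUSSION AND CONCLUSION

The results give one explanation of why training pairs drawn by chance can be enough. An automaton reveals one bit at the end of its run. A transducer with slightly irregular outputs leaves evidence of its states all along the run. Under any of the three conditions this evidence can be used without an alignment, and in the cases of Theorem 2 it survives heavy editing. For fully random outputs and unrestricted sources there is a dichotomy: one output length permits almost polynomial learning, while two lengths already give cryptographic hardness.

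The restrictions should be kept in mind. The examples must come from the perturbed transducer, and the source may not depend on the perturbation. The exponents grow as $\rho$ or $\gamma$ decreases and as the error rates approach one, so the algorithms are not offered as practical tools. Nothing has been proved here about *OSTIA* itself.

Several questions remain open. We do not know whether the factor $\log\log S$ can be removed from the exponent in Theorem 1, or whether edit errors can be tolerated in the presence of short cycles. It would also be useful to learn the error rates, and to weaken (U) so that it allows short stretches of forced symbols, as in spelled-out words.

## VIII. REFERENCES

[1] J. Oncina, P. García and E. Vidal. "Learning subsequential transducers for pattern recognition interpretation tasks". *IEEE Trans. Pattern Analysis and Machine Intelligence*, 15(5), 1993.

[2] J. M. Vilar. "Query learning of subsequential transducers". *Proc. ICGI*, 1996.

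[3] J. Chandlee, R. Eyraud and J. Heinz. "Learning strictly local subsequential functions". *Trans. Association for Computational Linguistics*, 2, 2014.

[4] M. Kearns and L. Valiant. "Cryptographic limitations on learning Boolean formulae and finite automata". *J. ACM*, 41(1), 1994.

[5] A. Daniely and G. Vardi. "From local pseudorandom generators to hardness of learning". *Proc. COLT*, 2021. arXiv:2101.08303.

[6] B. A. Trakhtenbrot and Ya. M. Barzdin. *Finite Automata: Behavior and Synthesis*. North-Holland, 1973.

[7] Y. Freund, M. Kearns, D. Ron, R. Rubinfeld, R. E. Schapire and L. Sellie. "Efficient learning of typical finite automata from random walks". *Information and Computation*, 138(1), 1997.

[8] Y. Cheng. "Polynomial-time learning of random automata from one label per word". arXiv:2611.32959, 2026.

[9] D. Angluin, D. Eisenstat, L. Kontorovich and L. Reyzin. "Lower bounds on learning random structures with statistical queries". *Proc. ALT*, 2010.

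[10] D. A. Spielman and S.-H. Teng. "Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time". *J. ACM*, 51(3), 2004.

[11] V. Chvátal. "A greedy heuristic for the set-covering problem". *Mathematics of Operations Research*, 4(3), 1979.

[12] D. Haussler. "Quantifying inductive bias: AI learning algorithms and Valiant's learning framework". *Artificial Intelligence*, 36(2), 1988.

[13] X. Chen, A. De, C. H. Lee, R. A. Servedio and S. Sinha. "Polynomial-time trace reconstruction in the smoothed complexity model". *Proc. SODA*, 2021.

[14] M. Naor and O. Reingold. "Number-theoretic constructions of efficient pseudo-random functions". *J. ACM*, 51(2), 2004.

[15] D. A. Barrington. "Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹". *J. Computer and System Sciences*, 38(1), 1989.
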